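\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\yopt}{y^{\mathrm{opt}}}
\newcommand{\one}[1]{\mathbf{1}\{#1\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\avg}[1]{\bigl\langle #1\bigr\rangle}

\begin{document}

\title{Quality of Information Maximization for Wireless Networks with Prescribed Delay Tails via a Fully Separable Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wireless devices choose formats in which to report random events, and send the reports to a receiver over at most two hops. The quadratic policy of Supittayapornpong and Neely comes within $O(1/V)$ of the optimal average quality with average backlog $O(V)$. This paper removes the quality gap and determines which delay tails can accompany exactly optimal quality. Let $h(D)$ be a target, up to a constant factor, for the rate of data delayed by more than $D$ slots, and let $H(D)=h(0)+\dots+h(D)$. Every network is of one of two kinds, called rigid and elastic. In a rigid network the target can be met if and only if $1/h=O(H)$. In an elastic network it can be met if $\log(1/h)=O(H)$, and under a mild overload condition this is also necessary. All these targets are met by one fully separable algorithm, which estimates no probabilities and needs no Slater condition. In particular, every network can be operated at exactly optimal quality so that, for all $D\ge 3V$ at once, only $O(1/(V+\sqrt D))$ data units per slot are delayed by more than $D$.
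\end{abstract}

\section{Introduction}
A group of wireless devices observes random events and reports them to a receiver station. Longer reports carry better information, but the channels may be unable to carry the best version of every report. The devices must therefore choose report formats together with routes and transmission rates. Since a report is of most use while it is recent, the delay that these choices cause is as important as the quality they earn.

Supittayapornpong and Neely \cite{SN12} formulate this problem for two-hop networks and solve it by a fully separable quadratic version of the drift-plus-penalty method \cite{Neely10}. Their main result \cite[Theorem~2]{SN12} assumes a Slater condition. It gives average quality within $O(1/V)$ of the optimum and average backlog $O(V)$, where $V$ is a design parameter.

Better trade-offs are known when the problem has more structure. Square-root and logarithmic laws are proved in \cite{BG02,Neely06,Neely07}, and recent single-queue results are in \cite{QV26}. When the dual function grows linearly away from a unique optimizer, delay $O(\log^2V)$ for almost all data is obtained with place-holders \cite{HN11} or last-in-first-out service \cite{HMNK13}. Under the same assumption, floating queues have losses that are exponentially small in the buffer size \cite{SN15}. Worst-case delay bounds with packet drops are given in \cite{Neely11}. Each of these results exchanges a positive gap or loss for a bound on one measure of delay. The gap vanishes if $V$ grows with time \cite{Neely10}, but the backlog bound then grows too. The algorithm of \cite{YN18} has both zero gap and bounded queues, in networks without randomness.

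In this paper we require exactly optimal quality and treat all deadlines together. The user prescribes a function $h(D)$ that decreases to zero, and asks that the rate of data delayed by more than $D$ slots be $O(h(D))$. With $H(D)=\sum_{s=0}^D h(s)$, the answer is given by one of the conditions
\begin{align}
 \sup_{D\ge0}\ \frac{1}{h(D)H(D)}&<\infty, \label{eq:R}\\
 \sup_{D\ge0}\ \frac{\log(1/h(D))}{H(D)}&<\infty. \label{eq:E}
\end{align}
To interpret them, note that $H(D)$ bounds the order of the average amount of waiting data younger than $D$. This data is the buffer that absorbs random fluctuations before deadline $D$. Tolerating more lateness at short deadlines therefore permits less at long ones. For pure powers $h(D)=(1+D)^{-a}$, condition \eqref{eq:R} reads $a\le1/2$. That exponent is familiar from the matching of two Poisson processes on a line \cite{HPPS09}. Our concern is the whole set of attainable tails. It has no smallest element in a rigid network, so no single service order can be best for all targets.

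The algorithm has two parts. The first samples its decisions from a Gibbs distribution built on the quadratic objective of \cite{SN12}. It borrows Gibbs sampling from \cite{JW10}, control by counters from \cite{BSS11}, and a growing weight from \cite{Neely10}. The second part is a new service order. Each queue gives its arrivals random priority marks and demotes data at a ladder of deadlines. Demotion is as in multilevel feedback queues \cite{Kleinrock76}, but it is triggered by age, and the ladder is drawn at random from a size-biased version of $h$.

The paper makes three contributions. (i) It gives a fully separable algorithm that attains every target satisfying \eqref{eq:R} in every network, and every target satisfying \eqref{eq:E} in every elastic network. (ii) It proves matching converses that hold network by network. (iii) As a special case, it strengthens the $[O(1/V),O(V)]$ theorem of \cite{SN12} to zero gap, with delay $O(V)$ for all but $O(1/V)$ data units per slot. As in that theorem, the statements concern long-run averages. We do not bound convergence time.

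Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:alg} the algorithm. Sec.~\ref{sec:perf} states and proves the results. Examples are in Sec.~\ref{sec:ex}, and Sec.~\ref{sec:concl} concludes.

\section{System Model}\label{sec:model}
We use the model of \cite{SN12}. There are $N$ devices and one receiver, and time is slotted. The event and channel state of slot $t$ is $\omega(t)$. These states are i.i.d.\ over slots, with an arbitrary distribution. By a \emph{network} we mean this distribution together with the decision sets below.

\subsection{Format Selection}
The state $\omega(t)$ offers each device finitely many formats. A format has a reward $r\in[0,r_{\max}]$ and a bounded integer length $d\ge0$. A format of length zero is always available, and if no event occurs then every format has $(r,d)=(0,0)$. Among formats of equal length we keep only one of highest reward. Thus the length $d_n(t)$ chosen by device $n$ determines its reward.

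\subsection{Routing and Scheduling}
Device $n$ has an input queue $K_n$, an uplink queue $Q_n$ and a relay queue $J_n$. The $d_n$ new units join $K_n$. In each slot, $s_n^{(q)}$ units move from $K_n$ to $Q_n$, $s_n^{(j)}$ from $K_n$ to $J_n$, $a_{nm}$ from $J_n$ to $Q_m$, and $u_n$ from $Q_n$ to the receiver. The internal amounts range from zero to fixed maxima, which are at least the corresponding peak transmission rates. The vectors $(u_n)$ and $(a_{nm})$ are chosen from two bounded sets that depend on the channel state and may encode any interference constraints.

We make two conventions explicit, both of which hold in the simulations of \cite{SN12}. All amounts are integers, and any link may carry less than a feasible amount.

Let $\alpha=(d,s^{(q)},s^{(j)},a,u)$ denote a \emph{flow vector}, and let $\cA(\omega)$ be the set of flow vectors feasible in state $\omega$. These sets are contained in one finite set. Write $y(\omega,\alpha)$ for the total reward. Index the $M=3N$ queues by $i$. Let $A_i(\alpha)$ and $S_i(\alpha)$ be the total flows into and out of queue $i$, and put $x_i(\alpha)=A_i(\alpha)-S_i(\alpha)$. Fix $\Delta,\beta\ge1$ with $A_i,S_i\le\Delta$ and Euclidean norm $\norm{x}\le\beta$.

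By the second convention, the amounts actually moved in slot $t$ under any policy form a vector $\alpha(t)\in\cA(\omega(t))$. The backlog vector obeys
\begin{equation}\label{eq:queue}
 \Theta(t+1)=\Theta(t)+x(\alpha(t)),\qquad \Theta(0)=0 .
\end{equation}
A policy also chooses which units move. It may use the past, the current state and independent randomness.

\subsection{Stochastic Network Optimization}
For a nonnegative process $X(t)$, write
\[
 \avg{X(t)}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\E X(t).
\]
The average quality is $\bar y=\liminf_T\frac1T\sum_{t<T}\E y(t)$, where $y(t)$ is the reward of slot $t$. As in \cite{SN12}, $\yopt$ is the supremum of $\bar y$ over strongly stable policies, that is, those with $\avg{\norm{\Theta(t)}}<\infty$.

\begin{definition}
A unit generated in slot $t$ and received in slot $t+m$ has \emph{delay} $m$. A unit that is never received has infinite delay. The \emph{late rate} $\ell(D)$ is $\avg{X(t)}$, where $X(t)$ counts the units generated in slot $t$ whose delay exceeds $D$.
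\end{definition}

\begin{definition}
A \emph{profile} is a nonincreasing function $h:\{0,1,\dots\}\to(0,1]$ that tends to zero. A policy \emph{attains} $h$ if $\bar y\ge\yopt$ and $\sup_D\ell(D)/h(D)<\infty$.
\end{definition}

A late report contains a late unit. Hence the reports received in full within $D$ slots have average quality at least $\bar y-r_{\max}\ell(D)$. Policies that discard data are covered by regarding a discarded unit as staying in its queue forever.

\section{Dynamic Algorithm}\label{sec:alg}
\subsection{Lyapunov Optimization}
Each queue $i$ has an integer counter $Z_i(t)$, which may be negative. In slot $t$ the algorithm \emph{offers} a vector $\alpha(t)\in\cA(\omega(t))$ and sets
\[
 Z(t+1)=Z(t)+x(\alpha(t)),\qquad Z(0)=0 .
\]
Whenever the algorithm is discussed, $\alpha(t)$ means this offered vector. Let $v(t)=\sqrt{t+1}$. The objective of the quadratic policy \cite{SN12}, with counters in place of backlogs and $v(t)$ in place of $V$, is
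\begin{align*}
 \Phi_t(\alpha)={}&\sum_i\sum_{e\text{ into }i}(Z_i(t)+\alpha_e)^2\\
 &+\sum_i\sum_{e\text{ out of }i}(Z_i(t)-\alpha_e)^2-2v(t)y(\omega(t),\alpha),
\end{align*}
where $e$ ranges over the coordinates of $\alpha$. Up to a term that does not depend on $\alpha$,
\begin{equation}\label{eq:score}
 -\tfrac12\Phi_t(\alpha)=v(t)y(\omega(t),\alpha)-Z(t)\cdot x(\alpha)-b(\alpha).
\end{equation}
Here $b(\alpha)\ge0$ collects the terms $\alpha_e^2/2$ and is bounded.

\begin{definition}
The \emph{soft quadratic policy} draws $\alpha(t)$ from $\cA(\omega(t))$ with probability proportional to $e^{-\Phi_t(\alpha)/2}$.
\end{definition}

The following standard bound shows that sampling loses only an additive constant.

\begin{lemma}\label{lem:gibbs}
There is a constant $C_0$ such that, for any real function $F$ on a nonempty set of flow vectors, a draw with probability proportional to $e^{F-b}$ satisfies $\E F\ge\max F-C_0$.
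\end{lemma}
\begin{IEEEproof}
The entropy of the draw plus $\E(F-b)$ equals $\log\sum e^{F-b}$, which is at least $\max(F-b)$. The entropy and $b$ are both bounded.
\end{IEEEproof}

\subsection{Separability}\label{ssec:sep}
The set $\cA(\omega)$ is a product, and $\Phi_t$ is a sum over its factors. The draw therefore splits into independent draws, one for each subproblem of \cite{SN12}. Each option has weight $e^{-\mathrm{cost}/2}$, with costs
\begin{align*}
 \text{format }(r,d):\quad&(Z_{K_n}+d)^2-2v(t)r,\\
 s_n^{(q)}=s:\quad&(Z_{K_n}-s)^2+(Z_{Q_n}+s)^2,\\
 s_n^{(j)}=s:\quad&(Z_{K_n}-s)^2+(Z_{J_n}+s)^2,\\
 (u_n):\quad&\textstyle\sum_n(Z_{Q_n}-u_n)^2,\\
 (a_{nm}):\quad&\textstyle\sum_{n,m}[(Z_{J_n}-a_{nm})^2+(Z_{Q_m}+a_{nm})^2].
\end{align*}
The first three draws are local to device $n$. The receiver makes the last two. With orthogonal channels they split further into one draw per link.

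\subsection{Service Order}\label{ssec:order}
The only input of the algorithm is a \emph{design profile} $f$, which is a profile with $\sum_nf(n)=\infty$. From here on, $n$ denotes a number of slots unless it indexes a device. Define
\begin{equation}\label{eq:nu}
 \nu(n)=\sum_{s\ge0}(f(s)-f(n))^+ .
\end{equation}
Then $\nu(0)=0$, $\nu(n)\uparrow\infty$ by monotone convergence, and
\begin{equation}\label{eq:dnu}
 \nu(n)-\nu(n-1)=n\,(f(n-1)-f(n)).
\end{equation}
For $s>0$ let $\phi(s)=\min\{n:\nu(n)\ge s\}\ge1$. A number $U$ is drawn once, uniformly from $[1,2]$. For $k\ge0$ put
\begin{equation}\label{eq:ladder}
 D_k=\phi(2^kU),\qquad p_k=2^{k-1}/D_k .
\end{equation}
The deadlines $D_k$ are nondecreasing and tend to infinity.

\begin{lemma}\label{lem:ladder}
For every $U$ we have $\sum_kp_k\le1$. For every $n\ge0$,
\[
 \E\sum_kp_k\one{D_k>n}\le f(n)/2 .
\]
\end{lemma}
\begin{IEEEproof}
The function $\phi$ equals $m$ on $(\nu(m-1),\nu(m)]$. By \eqref{eq:dnu},
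\begin{equation}\label{eq:int}
 \int_0^\infty\frac{\one{\phi(s)>n}}{\phi(s)}\,ds=f(n).
\end{equation}
Since $\phi$ is nondecreasing, $p_k\le\int_{2^{k-1}}^{2^k}ds/\phi(s)$. Summing gives $\sum_kp_k\le f(0)\le1$. Next, $\E[p_k\one{D_k>n}]$ is one half of the part of the integral \eqref{eq:int} over $[2^k,2^{k+1}]$. Summing gives the second claim.
\end{IEEEproof}

In every slot, each queue independently draws a \emph{mark}. The mark is $k\ge1$ with probability $p_k$, and is $0$ with the remaining probability, which is at least $p_0$. All units that join the queue in that slot receive this mark. A unit that joined in slot $s$ has \emph{age} $t-s$ in slot $t$. Its \emph{class} is the least $k$ such that $k$ is at least its mark and $D_k$ is at least its age. Marks and ages are reset at each queue.

Queue $i$ sends $S_i(\alpha(t))$ of the units present at the start of the slot. It takes lower classes first, and older units first within a class. If it holds too few, it makes up the difference with blank units. Blanks have no payload but are handled like other units downstream. Hence queue $i$ receives exactly $A_i(\alpha(t))$ units in slot $t$. The real data on a link never exceeds the offered amount, so this is a feasible policy. Blanks do not count toward $\ell(D)$.

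\subsection{Algorithm}
Algorithm~\ref{alg} collects these steps.

\begin{algorithm}
 Set $Z(0)=0$, draw $U$, and define $D_k,p_k$ by \eqref{eq:ladder}\\
 \ForEach{slot $t\ge0$}{
  -- Observe $\omega(t)$ and draw $\alpha(t)$ as in Sec.~\ref{ssec:sep}\\
  -- At each queue, send units in order of class and age, adding blanks if needed\\
  -- At each queue, draw a mark for the new arrivals\\
  -- Set $Z(t+1)=Z(t)+x(\alpha(t))$
 }
 \caption{Soft quadratic policy with design profile $f$}
 \label{alg}
\end{algorithm}

\section{Quality and Delay Bounds}\label{sec:perf}
We first identify the decisions that an exactly optimal policy can use. For a price vector $\lambda\in\R^M$ define
\[
 g_\omega(\lambda)=\max_{\alpha\in\cA(\omega)}\{y(\omega,\alpha)-\lambda\cdot x(\alpha)\},
 \quad g(\lambda)=\E g_\omega(\lambda).
\]
Given a minimizer $\lambda^*$ of $g$, the \emph{type} $\tau(\omega)$ is the set of flow vectors that achieve $g_\omega(\lambda^*)$. There are finitely many types. We write $P(\tau)$ for their probabilities and ignore those of probability zero. A \emph{balanced rule} assigns to each type $\tau$ a distribution on $\tau$, in such a way that $\E x(\alpha)=0$. The next lemma is a form of the usual duality for $\omega$-only policies \cite{Neely10,HN11}.

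\begin{lemma}\label{lem:dual}
The function $g$ has a minimizer $\lambda^*\in[0,r_{\max}]^M$. A balanced rule exists, and $g(\lambda^*)=\yopt$.
\end{lemma}
\begin{IEEEproof}
The value $g_\omega(\lambda)$ is the sum of the format terms $\max(r-\lambda_{K_n}d)$ and a link term. The link term is the maximum of $\sum_e\alpha_e(\lambda_{\mathrm{tail}(e)}-\lambda_{\mathrm{head}(e)})$ over link amounts, with price zero at the receiver. Since amounts may be lowered to zero, each price difference can be replaced by its positive part. Clipping all prices to $[0,r_{\max}]$ does not increase these positive parts. Nor does it increase a format term, which is nonincreasing in $\lambda_{K_n}$ and constant beyond $r_{\max}$. So the continuous function $g$ has a global minimizer in the cube.

By dominated convergence, the derivative of $g$ at $\lambda^*$ in direction $w$ is $\sum_\tau P(\tau)\max_{\alpha\in\tau}(-w\cdot x(\alpha))$. This is nonnegative for every $w$. By separation, the polytope $\sum_\tau P(\tau)\operatorname{conv}x(\tau)$ contains the origin, so a balanced rule exists. Its mean reward is $g(\lambda^*)$.

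Thin this rule by keeping each admission with probability $(1-\epsilon)^3$, each internal transfer with probability $(1-\epsilon)^2$, and each relay transfer with probability $1-\epsilon$. The offered flows are i.i.d.\ and bounded, and every queue with positive inflow has negative mean offered drift. The thinned rule is thus strongly stable, and $\yopt\ge(1-\epsilon)^3g(\lambda^*)$ for every $\epsilon\in(0,1)$. Conversely, \eqref{eq:queue} gives $\sum_{t<T}\E y(t)\le Tg(\lambda^*)+\lambda^*\cdot\E\Theta(T)$ for any policy. Under strong stability, $\E\Theta(T)$ is bounded along a subsequence.
\end{IEEEproof}

Fix such a $\lambda^*$ and write $\tau(t)=\tau(\omega(t))$. Call $\alpha\in\tau$ \emph{essential} for $\tau$ if some balanced rule gives it positive probability, and let $\tau^\circ$ be the set of these vectors. By averaging, there is one balanced rule whose support is $\tau^\circ$ for every $\tau$. Let
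\[
 \cL=\operatorname{span}\bigcup_\tau\{x(\alpha)-x(\alpha'):\alpha,\alpha'\in\tau^\circ\},
\]
and let $\Pi$ be the orthogonal projection onto $\cL$. The vector $\zeta(\tau)=(I-\Pi)x(\alpha)$ is the same for all $\alpha\in\tau^\circ$, and $\E\zeta=0$ because a balanced rule exists. It is the part of the queue movement that no choice among essential vectors can change. Put $\sigma^2=\E\norm{\zeta}^2$.

\begin{definition}
The network is \emph{rigid} if $\sigma^2>0$ and \emph{elastic} if $\sigma^2=0$. It is \emph{drainable} if there are a type $\tau$ and a vector $w\ge0$ with $w\cdot x(\alpha)<0$ for all $\alpha\in\tau^\circ$.
\end{definition}

Lemma~\ref{lem:over} in Sec.~\ref{sec:ex} gives simple conditions under which an overloaded network is drainable.

\subsection{Performance Analysis}
Below, $C$ and $c$ denote positive constants that depend only on the network. They may change from line to line.

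\begin{theorem}\label{thm:bound}
In every network and for every design profile $f$, Algorithm~\ref{alg} has $\bar y=\yopt$. For every $D\ge0$, with $n=\lfloor D/3\rfloor$,
\begin{equation}\label{eq:main}
 \ell(D)\le C\Bigl[f(n)+e^{-c\nu(n)}+\frac{\sigma^2}{1+\nu(n)}\Bigr].
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:region}
Let $h$ be a profile.

(a) If \eqref{eq:R} holds, then Algorithm~\ref{alg} with $f(n)=h(3n+2)$ attains $h$ in every network. If \eqref{eq:R} fails, then no policy attains $h$ in any rigid network.

(b) If \eqref{eq:E} holds and the network is elastic, then Algorithm~\ref{alg} with $f(n)=\min\{1,\kappa h(3n+2)\}$ attains $h$ for every $\kappa$ above a threshold that depends on $h$ and the network. If \eqref{eq:E} fails, then no policy attains $h$ in any drainable network.
\end{theorem}

Theorem~\ref{thm:bound} is proved in the four steps below. Theorem~\ref{thm:region} is proved in Secs.~\ref{ssec:attain} and~\ref{ssec:conv}. Let $\cF_t$ denote the history before slot $t$. We condition on $U$ until the fourth step, and no constant depends on its value.

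\subsubsection{Quality of Information}
By \eqref{eq:score} and Lemmas~\ref{lem:gibbs} and~\ref{lem:dual},
\begin{align*}
 &\E[v(t)y(t)-Z(t)\cdot x(\alpha(t))\mid\cF_t]\\
 &\qquad\ge v(t)\,g(Z(t)/v(t))-C_0\ge v(t)\yopt-C_0 .
\end{align*}
With $L(t)=\frac12\E\norm{Z(t)}^2$, this gives
\begin{equation}\label{eq:dpp}
 L(t+1)-L(t)\le C+v(t)(\E y(t)-\yopt).
\end{equation}
Summing yields $L(T)=O(T^{3/2})$, so $\E\norm{Z(T)}=o(T)$. Now divide \eqref{eq:dpp} by $v(t)$ and sum. The left side has a nonnegative sum, because $L(0)=0$, $L\ge0$ and $1/v$ is decreasing. Hence $\bar y\ge\yopt$. Equality follows from $\sum_{t<T}\E y(t)\le T\yopt+\lambda^*\cdot\E Z(T)$.

The offered vectors therefore satisfy the hypotheses of the next lemma, which is used again in the converse.

\begin{lemma}\label{lem:ess}
Let $\alpha(t)\in\cA(\omega(t))$ be any random sequence with $\bar y\ge\yopt$ and $\frac1T\sum_{t<T}\E x(\alpha(t))\to0$. Then $\avg{\one{\alpha(t)\notin\tau(t)^\circ}}=0$.
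\end{lemma}
\begin{IEEEproof}
The slack $X(t)=g_{\omega(t)}(\lambda^*)-y(t)+\lambda^*\cdot x(\alpha(t))$ is nonnegative, and the hypotheses give $\avg{X(t)}=0$. Let $m(\omega)\in(0,\infty]$ be the least slack of a vector in $\cA(\omega)\setminus\tau(\omega)$. For $\epsilon>0$,
\[
 \Prob\{\alpha(t)\notin\tau(t)\}\le\Prob\{m(\omega)\le\epsilon\}+\E X(t)/\epsilon .
\]
Averaging and letting $\epsilon\downarrow0$ gives $\avg{\one{\alpha(t)\notin\tau(t)}}=0$. So every limit point of the time-averaged law of $(\tau(t),\alpha(t))$ is a balanced rule. Such a rule uses only essential vectors.
\end{IEEEproof}

\subsubsection{Counters and Arrivals}
Define
\begin{align*}
 z(t)&=\Pi\,(Z(t)-v(t)\lambda^*),\\
 \epsilon(t)&=\Prob\{\alpha(t)\notin\tau(t)^\circ\mid\cF_t\}+v(t+1)-v(t).
\end{align*}
Then $\avg{\epsilon(t)}=0$, and the steps of $z$ have norm at most $\beta'=\beta+\norm{\lambda^*}$.

For $z\in\cL$, let $\pi_z$ be the law of a flow vector obtained by drawing a type $\tau$ from $P$, and then drawing $\alpha\in\tau^\circ$ with weight $e^{-z\cdot x(\alpha)-b(\alpha)}$. On $\tau(t)^\circ$, both $y-\lambda^*\cdot x$ and $(I-\Pi)x$ are constant. On this set, \eqref{eq:score} therefore equals $-z(t)\cdot x(\alpha)-b(\alpha)$ up to a constant. It follows that the law of $\alpha(t)$ given $\cF_t$ is within total variation distance $\epsilon(t)$ of $\pi_{z(t)}$.

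\begin{lemma}\label{lem:z}
There are $\delta,r_0>0$, depending only on the network, such that
\begin{multline}\label{eq:drift}
 \E[\norm{z(t+1)}-\norm{z(t)}\mid\cF_t]\\
 \le-\delta+(\delta+\beta')\one{\norm{z(t)}<r_0}+C\epsilon(t).
\end{multline}
Moreover, $\avg{\one{\norm{z(t)}>r}}\le Ce^{-cr}$ for all $r\ge0$.
\end{lemma}
\begin{IEEEproof}
If $\cL=\{0\}$ there is nothing to prove. Otherwise let $z\in\cL$ be a unit vector. Then $z\cdot x$ is nonconstant on some $\tau^\circ$. Its mean is zero under the balanced rule with full support, so $\sum_\tau P(\tau)\min_{\tau^\circ}z\cdot x<0$. By compactness this sum is at most $-2\delta$, for some $\delta>0$ independent of $z$. Lemma~\ref{lem:gibbs} now gives
\[
 \E_{\pi_z}[z\cdot x]\le C_0-2\delta\norm{z}\qquad(z\in\cL).
\]
For $z\ne0$ we have $\norm{z+w}\le\norm z+(z\cdot w+\norm w^2/2)/\norm z$. Apply this with $w=z(t+1)-z(t)$ and use the total variation bound. This proves \eqref{eq:drift} with $r_0=(C_0+\beta'^2/2)/\delta$.

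The tail bound resembles the attraction result of \cite{HN11}, and we derive it by the method of \cite{BGT01}. Let $r\ge r_0$. The step of $(\norm{z(t)}-r)^+$ equals that of $\norm{z(t)}$ if $\norm{z(t)}>r+\beta'$. It is zero if $\norm{z(t)}\le r-\beta'$, and it is at most $\beta'$ otherwise. Put $F_T(r)=\frac1T\sum_{t<T}\Prob\{\norm{z(t)}>r\}$. Summing the expected steps gives
\[
 \delta F_T(r+\beta')\le\beta'[F_T(r-\beta')-F_T(r+\beta')]+o(1).
\]
Thus $\limsup_TF_T(r+\beta')\le\frac{\beta'}{\beta'+\delta}\limsup_TF_T(r-\beta')$. Iterating proves the claim.
\end{IEEEproof}

Call queue $i$ \emph{active} if $A_i(\alpha)\ge1$ for some essential $\alpha$. By Lemma~\ref{lem:ess}, an inactive queue has arrival rate zero. Fix an active queue $i$ and a level $k\ge0$. Abbreviate $A(t)=A_i(\alpha(t))$ and $S(t)=S_i(\alpha(t))$. Let $B(t)$ be the number of units with mark exactly $k$ that join this queue in slots $t-D_k+1,\dots,t$.

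\begin{lemma}\label{lem:B}
There is $c_1>0$, depending only on the network, such that $\theta=c_12^{k-1}$ satisfies $\avg{\one{B(t)<\theta}}\le Ce^{-c2^k}$.
\end{lemma}
\begin{IEEEproof}
Let $\rho(t)=\Prob\{A(t)\ge1\mid\cF_t\}$. When $\norm z<r_0$, the law $\pi_z$ gives each essential vector probability at least $c$. Hence $\rho(t)\ge c\one{\norm{z(t)}<r_0}-\epsilon(t)$, and the right side of \eqref{eq:drift} is at most $-\delta+C_1\rho(t)+C_1\epsilon(t)$ for a network constant $C_1$.

Sum over the $D_k$ slots starting at $t_0=t-D_k+1\ge0$. This gives
\[
 C_1\sum\rho(s)\ge\delta D_k-\norm{z(t_0)}-X-C_1\sum\epsilon(s),
\]
where $X$ is a sum of $D_k$ martingale differences bounded by $2\beta'$. Consider the event that one of the three subtracted terms exceeds $\delta D_k/4$. By Lemma~\ref{lem:z}, Azuma's inequality and $\avg{\epsilon(t)}=0$, its long-run average probability is at most $Ce^{-cD_k}$. Outside this event, $\sum\rho(s)\ge4c_1D_k$ with $c_1=\delta/(16C_1)$.

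Let $I_s$ indicate that $A(s)\ge1$ and that the mark of slot $s$ is $k$. Its conditional mean is at least $p_k\rho(s)$, so $\E[e^{-I_s}\mid\cF_s]\le e^{-p_k\rho(s)/2}$. Therefore
\[
 \E\exp\Bigl(\sum\bigl(p_k\rho(s)/2-I_s\bigr)\Bigr)\le1 .
\]
Since $c_1p_kD_k=\theta$, the probability that both $\sum\rho(s)\ge4c_1D_k$ and $\sum I_s<\theta$ is at most $e^{-\theta}$. Finally, $B(t)\ge\sum I_s$, and $D_k\ge2^{k-1}$ because $p_k\le1$.
\end{IEEEproof}

\subsubsection{Missed Deadlines at One Level}
Let $W(t)$ count the units of class at most $k$ in the queue at the start of slot $t$. These are exactly the units with mark at most $k$ and age at most $D_k$. Let $G(t)\le\Delta$ count those among them that have age $D_k$ and are not sent in slot $t$. As classes up to $k$ are served first,
\begin{equation}\label{eq:W}
 W(t+1)\le(W(t)-S(t))^+-G(t)+A(t).
\end{equation}
The purpose of the marks is the implication
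\begin{equation}\label{eq:key}
 G(t)>0\ \Longrightarrow\ W(t+1)\ge B(t).
\end{equation}
Indeed, a unit counted by $G(t)$ joined in slot $t-D_k$ and has had class at most $k$ ever since. The units counted by $B(t)$ have class $k$ and are younger. They have always been behind it in the service order, so none of them has left. All of them are counted by $W(t+1)$.

\begin{lemma}\label{lem:G}
$\avg{G(t)}\le Ce^{-c2^k}+C\sigma^22^{-k}$.
\end{lemma}
\begin{IEEEproof}
If $\theta<4\Delta$, then $2^k$ is bounded and the claim follows from $G\le\Delta$. Assume $\theta\ge4\Delta$. We compare the counter with a slowly moving reference path. A comparison with a fixed level is used in \cite{SN15}.

Write $Z_i(t)=z_i(t)+R(t)+R'(t)$, where
\begin{align*}
 R(t)&=\sum_{s<t}\zeta_i(\tau(s)),\\
 R'(t)&=v(t)(\Pi\lambda^*)_i+\sum_{s<t}\bigl[(I-\Pi)x(\alpha(s))-\zeta(\tau(s))\bigr]_i .
\end{align*}
Lemma~\ref{lem:ess} gives $\avg{|R'(t+1)-R'(t)|}=0$. The process $R$ is a centered random walk with step variance at most $\sigma^2$. Set $\hat R(0)=0$. Let $\hat R(t)=R(t)$ if $|R(t)-\hat R(t-1)|>\theta/8$, and let $\hat R(t)=\hat R(t-1)$ otherwise. The jumps of $\hat R$ are increments of $R$ between successive stopping times. Their squares up to time $T$ thus have expected sum at most $\sigma^2T$. Each jump exceeds $\theta/8$ in size. So the absolute step $\xi(t)$ of $\hat R+R'$ from $t$ to $t+1$ satisfies
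\begin{equation}\label{eq:xi}
 \avg{\xi(t)}\le8\sigma^2/\theta .
\end{equation}

Put $Y=W-Z_i+\hat R+R'$. Then $|Y(t)-W(t)|\le\norm{z(t)}+\theta/8$. Since $Z_i$ has steps $A-S$, inequality \eqref{eq:W} gives
\begin{equation}\label{eq:Y}
 Y(t+1)-Y(t)\le(S(t)-W(t))^+-G(t)+\xi(t).
\end{equation}
Call slot $t$ \emph{regular} if $\norm{z(t+1)}\le\theta/8$ and $B(t)\ge\theta$. In a regular slot the following hold.

i) If $S(t)>W(t)$, then $W(t+1)\le\Delta\le\theta/4$, so $Y(t+1)\le\theta/2$.

ii) If $G(t)>0$, then $W(t+1)\ge\theta$ by \eqref{eq:key}, so $Y(t+1)>\theta/2$.

Let $\psi(t)=(Y(t)-\theta/2)^+$. By convexity,
\[
 \psi(t+1)-\psi(t)\le\one{Y(t+1)>\theta/2}\,(Y(t+1)-Y(t)).
\]
In a regular slot, \eqref{eq:Y} with i) and ii) bounds this by $\xi(t)-G(t)$. In any slot it is at most $\xi(t)+\Delta\le\xi(t)+2\Delta-G(t)$. Summing and using $\psi\ge0$,
\[
 \avg{G(t)}\le\avg{\xi(t)}+2\Delta\avg{\one{t\text{ is not regular}}}.
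\]
Now apply \eqref{eq:xi} and Lemmas~\ref{lem:z} and~\ref{lem:B}.
\end{IEEEproof}

\subsubsection{Late Rate vs.\ $D$}\label{sssec:late}
We bound the rate of units that stay more than $n$ slots in a given active queue. If $\nu(n)<2$, the trivial bound $\Delta$ is at most $Ce^{-c\nu(n)}$.

Otherwise let $k$ be the largest index with $2^kU\le\nu(n)$. Equivalently, $k$ is the largest index with $D_k\le n$. Then $2^k>\nu(n)/4$. A unit that stays more than $n$ slots either has a mark $j>k$, or is counted by $G$ at level $k$. Given $U$, the rate of these units is therefore at most
\[
 \Delta\sum_jp_j\one{D_j>n}+Ce^{-c\nu(n)}+\frac{C\sigma^2}{1+\nu(n)} .
\]
The finite-time averages are bounded by $\Delta$, so the reverse Fatou lemma allows us to average over $U$. By Lemma~\ref{lem:ladder}, the first term has mean at most $\Delta f(n)/2$.

A unit visits at most three queues, and its delay is the sum of its stays. If the delay exceeds $D\ge3n$, then some stay exceeds $n$. The first such stay begins within $2n$ slots of generation. Summing over the queues proves \eqref{eq:main} and completes the proof of Theorem~\ref{thm:bound}.

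\subsection{Attainable Profiles}\label{ssec:attain}
We prove the positive statements of Theorem~\ref{thm:region}. Let $\Gamma(s)=1/s$ and $\kappa=1$ in case (a), and let $\Gamma(s)=\log(1/s)$ in case (b). The hypothesis is that $H(D)\ge\gamma\Gamma(h(D))$ for some $\gamma>0$ and all $D$. As $h\to0$, this forces $\sum h=\infty$. Hence $f(n)=\min\{1,\kappa h(3n+2)\}$ is a design profile.

Fix $D$, and let $n=\lfloor D/3\rfloor$ and $\eta=h(3n+2)\le h(D)$. Let $m$ be the first index with $h(m)\le2\eta$. For $s<m$ we have $h(s)\le2(h(s)-\eta)$. Therefore
\[
 \gamma\Gamma(2\eta)\le\gamma\Gamma(h(m))\le H(m)\le1+2\sum_{s\ge0}(h(s)-\eta)^+ .
\]
The terms of the last sum are nonincreasing. Those with indices $2,5,8,\dots$ thus make up at least a third of the sum over $s\ge2$. The truncation at $1$ in the definition of $f$ lowers \eqref{eq:nu} by at most the finite number $\sum_s(\kappa h(s)-1)^+$. Consequently,
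\[
 \nu(n)\ge\frac{\kappa\gamma}{6}\,\Gamma(2\eta)-O(1),
\]
where the $O(1)$ term depends only on $h$ and $\kappa$.

In case (a) this gives $1/(1+\nu(n))=O(\eta)$, and so also $e^{-c\nu(n)}=O(\eta)$. In case (b) we have $\sigma^2=0$, and $e^{-c\nu(n)}=O(\eta)$ once $\kappa\ge6/(c\gamma)$. In both cases $f(n)\le\kappa\eta$. Hence \eqref{eq:main} gives $\ell(D)=O(h(D))$, as claimed.

The next consequence can be compared directly with \cite[Theorem~2]{SN12}.

\begin{corollary}\label{cor}
Let $V\ge1$ be an integer. Take $f(n)=1$ for $n<V$ and $f(n)=1/(V+\sqrt n)$ for $n\ge V$.

(i) In every network, $\bar y=\yopt$ and $\ell(D)\le C/(V+\sqrt D)$ for all $D\ge3V$.

(ii) Suppose that each queue discards the units it has not sent by age $V$. Then every queue holds at most $\Delta V$ units, every received unit has delay at most $3V$, and the reports received in full have average quality at least $\yopt-C/V$.

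(iii) In an elastic network, using $f(n)=1/(e^V+n)$ for $n\ge V$ instead gives $\bar y=\yopt$ and $\ell(3V)\le Ce^{-cV}$.
\end{corollary}
\begin{IEEEproof}
For both choices of $f$ we have $\nu(n)\ge V/2$ when $n\ge V$. With \eqref{eq:main}, this proves (iii). For the first choice and $n\ge16V^2$, each $s\le n/16$ has $f(s)-f(n)\ge1/\sqrt n$, so $\nu(n)\ge\sqrt n/16$. Thus $\nu(n)\ge(V+\sqrt n)/20$ for all $n\ge V$, which proves (i).

In (ii), discarding changes neither the counters nor the number of arrivals to any queue, because of the blanks. It also preserves \eqref{eq:W} and \eqref{eq:key} at every level with $D_k\le V$. So the bound of Sec.~\ref{sssec:late} with $n=V$ applies to the rate of discarded units. Each discarded unit spoils at most one report.
\end{IEEEproof}

Part (ii) is the only statement here that bounds the backlog. Without discarding, the late data remains in the network, and we do not claim strong stability.

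\subsection{Converse Bounds}\label{ssec:conv}
Consider any policy with $\bar y\ge\yopt$ and $\ell(D)\le\kappa h(D)$ for all $D$, where $\kappa>0$. Now $\alpha(t)$ denotes the amounts actually moved.

Every unit present at time $T$ either has delay above $D$ or was generated in the last $D$ slots. So $\limsup_T\E\norm{\Theta(T)}_1/T\le\kappa h(D)$ for every $D$, and $\E\norm{\Theta(T)}_1=o(T)$. By \eqref{eq:queue}, Lemma~\ref{lem:ess} applies.

Fix $D$. Let $X(t)$ count the units present at the start of slot $t$ that were generated in the preceding $D$ slots. A unit with delay $m$ is counted in $\min\{m,D\}=\sum_{s<D}\one{m>s}$ slots. Hence
\begin{equation}\label{eq:young}
 \avg{X(t)}\le\sum_{s<D}\ell(s)\le\kappa H(D).
\end{equation}

\subsubsection{Rigid Networks}
We adapt the window argument of \cite[Theorem~2]{HPPS09}, choosing the window length separately from the deadline. Take a unit vector $w\perp\cL$ with $\E(w\cdot\zeta)^2>0$. A sum $\Sigma$ of $n$ independent copies of $w\cdot\zeta$ satisfies, by H\"older's inequality,
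\[
 \E|\Sigma|\ge(\E\Sigma^2)^{3/2}/(\E\Sigma^4)^{1/2}\ge c\sqrt n .
\]
Whenever $\alpha(t)$ is essential, $w\cdot x(\alpha(t))=w\cdot\zeta(\tau(t))$. Lemma~\ref{lem:ess} therefore gives
\[
 \avg{|w\cdot(\Theta(t+n)-\Theta(t))|}\ge c\sqrt n .
\]
Split $\Theta=\Theta'+\Theta''$, where $\Theta'$ counts the units with delay at most $D$. Then $\norm{\Theta'(t)}_1\le X(t)$. Each other unit enters and leaves at most three queues, so it adds at most $6$ to the total $\ell_1$ variation of $\Theta''$. With \eqref{eq:young},
\[
 c\sqrt n\le2\kappa H(D)+6\kappa n\,h(D)\qquad\text{for all }n\ge1 .
\]
Choose $n=\lceil(4\kappa H(D)/c)^2\rceil$. Then $h(D)\ge H(D)/(3n)$. Since $H(D)\ge h(0)>0$, we have $n=O(H(D)^2)$, and \eqref{eq:R} follows.

\subsubsection{Drainable Networks}
Take $\tau$ and $w\ge0$ from the definition, scaled so that $w\cdot x\le-1$ on $\tau^\circ$. Let $n=\lfloor2\kappa\norm w_\infty H(D)\rfloor+1$. Consider the event that $X(t)\le2\kappa H(D)$, that slots $t,\dots,t+n-1$ all have type $\tau$, and that essential vectors are used in all of them.

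By \eqref{eq:young} and Markov's inequality, the first condition has lower long-run average probability at least $1/2$. The second is independent of the first and has probability $P(\tau)^n$. The third fails with average probability zero. So the event has lower average probability at least $P(\tau)^n/2$.

On this event, $w\cdot\Theta$ falls by at least $n$ during the window. View $w\cdot\Theta$ as a sum over units, where a unit has weight $w_i$ in queue $i$ and weight zero outside the network. Units generated during the window start at weight zero, so they cannot contribute to the fall. The units counted by $X(t)$ contribute less than $n$. Hence some older unit moves during the window, and its delay exceeds $D$.

A unit moves at most three times, so it accounts for at most $3n$ windows. Therefore $3n\kappa h(D)\ge P(\tau)^n/2$. Taking logarithms gives $\log(1/h(D))=O(n)=O(H(D))$, which is \eqref{eq:E}. This completes the proof of Theorem~\ref{thm:region}.

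\section{Examples}\label{sec:ex}
\subsection{Overloaded Networks}
The case that motivates \cite{SN12} is that the best formats cannot all be carried. Under the following conditions, Theorem~\ref{thm:region} is a complete characterization.

\begin{lemma}\label{lem:over}
Suppose that $\yopt$ is less than the mean reward of always choosing the best formats, and that each uplink can carry data with positive probability. Suppose also that a slot is event-free with positive probability, independently of the channel state. Then the network is drainable.

If in addition, for each fixed price $\lambda$, the format maximizing $r-\lambda d$ at each device is almost surely unique, then the network is rigid.
\end{lemma}
\begin{IEEEproof}
Let $\mu\ge0$ be the link term of $g_\omega(\lambda^*)$, which depends only on the channel state. Suppose $\mu=0$ almost surely. Using one uplink alone shows that $\lambda^*_{Q_n}=0$, and using one internal link alone then shows that $\lambda^*_{K_n}=0$. So $g(\lambda^*)$ is the mean reward of the best formats, a contradiction.

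Hence, with positive probability, no event occurs and $\mu>0$. In such a slot $\lambda^*\cdot x(\alpha)=-\mu<0$ for every $\alpha\in\tau(\omega)$, so the network is drainable.

Under the uniqueness assumption, all vectors of $\tau(\omega)$ have the same reward, and hence the same value of $\lambda^*\cdot x$. Then $\lambda^*\perp\cL$, and $\lambda^*\cdot\zeta<0$ in the slots just described.
\end{IEEEproof}

The uniqueness assumption holds, for instance, if the non-blank rewards of an observed event have a joint density given the lengths.

With discrete rewards, both kinds of network occur. Take one device whose uplink carries one unit per slot, with $s^{(q)}\le2$ and $s^{(j)}=0$. An event occurs with probability $p\in[1/2,1)$ and offers one report of length $2$ and reward $1$. All prices can be taken equal to $1/2$, and a type consists of all feasible vectors with $u=1$. If $p>1/2$, all of these are essential, so the network is elastic and its attainable profiles are given by \eqref{eq:E}. If $p=1/2$, a balanced rule must accept every report. The network is then rigid, and its attainable profiles are given by \eqref{eq:R}.

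\subsection{Widely Spaced Deadlines}
Consider a rigid network in which only the deadlines $m_1=2$ and $m_{j+1}=m_j^q$ matter, where $q\ge2$ is an integer. For $0<a\le1$, we ask for optimal quality with $\ell(m_j)=O(m_j^{-a})$. This amounts to attaining the profile that equals $1$ below $m_1$ and $m_j^{-a}$ on $[m_j,m_{j+1})$.

On each such interval, $hH$ is smallest at $m_j$, and $H(m_j)$ is of order $m_j^{1-a/q}$. By Theorem~\ref{thm:region}, the request can be met exactly when
\[
 a\le\frac{q}{q+1}.
\]
The best exponent thus approaches $1$ as the deadlines spread out, while it is $1/2$ if all deadlines matter.

The profile with $a=q/(q+1)$ and the profile $(1+D)^{-1/2}$ are each attainable. Their minimum violates \eqref{eq:R} along the $m_j$, so no policy attains both. The policy must therefore depend on the target.

\section{Conclusion}\label{sec:concl}
We determined, up to constant factors, the delay tails that are compatible with exactly optimal information quality in every rigid or drainable network. A randomized form of the separable quadratic policy, combined with a local service order based on marks and deadlines, attains all of them. The $[O(1/V),O(V)]$ trade-off is recovered from one of these tails by discarding late data. For elastic networks that are not drainable, we proved that \eqref{eq:E} is sufficient but did not determine the full set of attainable tails. Convergence times also remain open.

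\end{document}
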